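\documentclass[aps,amsmath,amssymb,prb,onecolumn]{revtex4}
\begin{document}

\title{Quantum Annealing in a Parabolic Well: The Power Law from a Comparison of Two Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives an elementary proof of the power law of Stella, Santoro and Tosatti for quantum annealing in a parabolic well. If the particle starts in its ground state and the kinetic term is switched off as $(1-t/\tau)^\alpha$, with $\alpha>0$, the residual energy decays as $\tau^{-\alpha/(\alpha+2)}$ in both real and imaginary time. The usual derivations solve the dynamics in Airy or Bessel functions and quote their asymptotics. Here a long annealing run is compared with a shorter one, and a single inequality gives the exponent, the limiting ratio of the two residual energies, and an explicit error bound. Imaginary time gives the lower energy for all sufficiently large $\tau$. For small $\alpha$ this ordering is shown to fail at some finite $\tau$.
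\end{abstract}

\maketitle

%----------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------

Simulated annealing \cite{Kirk} looks for the minimum of a potential by slowly removing thermal fluctuations. Quantum annealing (QA) \cite{Finnila,KN} does the same with quantum fluctuations, by turning off a kinetic term over a time $\tau$. Its performance is measured by the residual energy $\epsilon_{res}(\tau)$, the final mean energy in excess of the minimum. A physical device evolves in real time (RT), while simulations often use imaginary time (IT), so one wants to know the decay of $\epsilon_{res}$ in both.

The main analytical result of Stella, Santoro and Tosatti \cite{SST} answers this question for a parabolic well. With a kinetic term proportional to $(1-t/\tau)^\alpha$, both evolutions give the exponent $\alpha/(\alpha+2)$, and no schedule gives an exponent above $1$. Their discussion of the double well and of the washboard rests on this law, and the value $1/3$ for a linear schedule reappears in later simulations of multi-well potentials \cite{IP}. Their derivation uses Airy functions and covers $\alpha=1$. The general exponent is stated and checked numerically, and the bound on the exponent is derived in IT.

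The closest later work concerns an oscillator whose frequency is ramped to zero, which is the Fourier transform of the RT problem. Defenu \cite{Defenu} and Dodonov and Dodonov \cite{DD} solve it for general $\alpha$, and Eq.~(40) of the latter paper is equivalent to the leading RT asymptotics below, prefactor included. This is the simplest route we know of in the literature. It reduces the motion to Bessel's equation, fits the initial data by Wronskian and recurrence identities, and then uses the behavior of Bessel functions at small and at large argument. The connection between the two ends of the ramp, which is the real difficulty, is thus supplied by the theory of those functions. The IT case requires the corresponding facts for modified Bessel functions.

We will see that the power law can be proved without solving the equation of motion. After rescaling, a long run passes through the starting time of a short one, and at that time it is still close to the ground state. From then on the two runs obey the same equation, and they cannot separate. The first fact takes one integration by parts. The second holds because a polynomial $1+au$ with no zero in the open unit disc has $|a|\le1$. Neither step distinguishes RT from IT.

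The ingredients have well-known antecedents. Rescaling the end of a ramp is the basis of Kibble-Zurek scaling \cite{CEGS,Defenu}, whose RT and IT versions are compared in Ref.~\onlinecite{DPS}. It is also Kasahara's method for the Weyl function of a string \cite{Kasahara,EKT}, which gives asymptotics in sectors away from the spectrum (RT corresponds to the spectrum itself). The integration by parts is the usual one of adiabatic theory \cite{Kato}. The stability step is an elementary form of the contraction property of Riccati flows, familiar from Weyl's circles \cite{Weyl} and from Kalman filtering \cite{Bougerol}. Our contribution is the short proof obtained by combining these ideas.

Section~\ref{problem:sec} states the result. Section~\ref{proof:sec} proves the power law, Sec.~\ref{schedule:sec} treats general and abrupt schedules, and Sec.~\ref{summary:sec} concludes. The Appendices contain the value of the prefactor, a finite-time counterexample, and the classical counterpart.

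%----------------------------------------------------------------
\section{Schr\"odinger annealing in a parabolic well: Statement of the problem}
\label{problem:sec}
%----------------------------------------------------------------

Consider, for $0\le t\le\tau$, the evolution
\begin{equation}\label{Sch:eqn}
\xi\,\partial_t\psi=\Big[-\Gamma_0 f(t/\tau)\,\partial_x^2+\frac k2x^2\Big]\psi\;,
\end{equation}
where $k,\Gamma_0>0$, and $\xi=i\hbar$ (RT) or $\xi=-\hbar$ (IT). The schedule $f:[0,1]\to[0,1]$ is nonincreasing, with $f(0)=1$, and $\psi(x,0)$ is the ground state of the initial Hamiltonian. The residual energy is the mean of $kx^2/2$ in the normalized final state. Our units of frequency and energy are
\[
\omega=\sqrt{2k\Gamma_0}/\hbar\;,\qquad \epsilon_0=\hbar\omega/4\;.
\]
We prove the following three statements, numbered as in Sec.~II\,A of Ref.~\onlinecite{SST}.
\begin{itemize}
\item[i)] For any schedule $f$ independent of $\tau$, a power law $\epsilon_{res}\approx\tau^{-\Omega}$ must have $\Omega\le1$. More precisely,
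\begin{equation}\label{bound:eqn}
\epsilon^{IT}_{res}(\tau)\ge\frac{\epsilon_0}{1+\omega\tau}\;,\qquad
\int_0^\infty\frac{\epsilon_0}{\epsilon^{RT}_{res}(\tau)}\,\frac{\omega\,d\tau}{1+\omega^2\tau^2}\le\pi\;.
\end{equation}
\item[ii)] For $f(s)=(1-s)^\alpha$ with fixed $\alpha>0$, there is a constant $C>0$, depending only on $\alpha$, such that as $\tau\to\infty$
\begin{equation}\label{IT:eqn}
\epsilon^{IT}_{res}(\tau)=\frac{\epsilon_0}{C}\,(\omega\tau)^{-\Omega}\,\big[1+O(1/\tau)\big]\;,\qquad
\Omega=\frac{\alpha}{\alpha+2}\;.
\end{equation}
\item[iii)] For the same schedule, with the same $C$ and $\Omega$,
\begin{equation}\label{RT:eqn}
\epsilon^{RT}_{res}(\tau)=\frac{\epsilon_0}{C\cos(\pi\Omega/2)}\,(\omega\tau)^{-\Omega}\,\big[1+O(1/\tau)\big]\;.
\end{equation}
In particular $\epsilon^{RT}_{res}>\epsilon^{IT}_{res}$ for all sufficiently large $\tau$. The limit $\alpha\to\infty$ at fixed $\tau$ is singular in RT: there $\epsilon^{RT}_{res}\to\epsilon_0$, whereas $\epsilon^{IT}_{res}\to\epsilon_0/(1+\omega\tau)$.
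\end{itemize}
The value of $C$ plays no part in the proof. It is computed in Appendix~\ref{C:sec}, and in terms of Euler's function $\mathbf\Gamma$ it is
\begin{equation}\label{C:eqn}
C=\nu^{\Omega}\,\frac{\mathbf\Gamma(\nu)}{\mathbf\Gamma(1-\nu)}\;,\qquad \nu=\frac1{\alpha+2}\;.
\end{equation}
Reference~\onlinecite{SST} also proposes, as an unproved conjecture, that $\epsilon^{RT}_{res}\ge\epsilon^{IT}_{res}$ with no restriction on $\tau$. Appendix~\ref{finite:sec} shows that this is false for small $\alpha$, so the restriction to large $\tau$ in (iii) cannot be dropped.

\subsection{The Gaussian width: a preliminary step}

As in Ref.~\onlinecite{SST}, put $s=t/\tau$ and $\psi\propto\exp[-B_0\,b(s)\,x^2/2]$, with $B_0=\sqrt{k/2\Gamma_0}$. The terms of Eq.~(\ref{Sch:eqn}) without $x^2$ only fix the normalization, and those with $x^2$ give
\begin{equation}\label{Ric:eqn}
\dot b=\lambda\,(1-fb^2)\;.
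\end{equation}
Here the dot is $d/ds$, and $\lambda=\omega\tau$ in IT, $\lambda=i\omega\tau$ in RT. We allow any complex $\lambda$ with $\Re\lambda\ge0$. By {\em the run $\lambda$} we mean the solution with $b(0)=1$, and we call its final value $\beta(\lambda)=b(1)$. A Gaussian integral gives
\begin{equation}\label{eps:eqn}
\epsilon_{res}=\epsilon_0/\Re\beta(\lambda)\;.
\end{equation}

The solutions of Eq.~(\ref{Ric:eqn}) are the ratios $b=p/q$, where
\begin{equation}\label{lin:eqn}
\dot p=\lambda q\;,\qquad \dot q=\lambda fp\;.
\end{equation}
This linear system satisfies
\begin{equation}\label{pos:eqn}
\frac{d}{ds}\Re(p\bar q)=(\Re\lambda)\,\big(|q|^2+f|p|^2\big)\ge0\;.
\end{equation}
Hence, {\em if $\Re b(0)>0$, then $p$ and $q$ never vanish and $\Re b>0$ on all of $[0,1]$}. In physical terms, a normalizable Gaussian stays normalizable. The solution of Eq.~(\ref{lin:eqn}) with $p(0)=q(0)=1$ is entire in $\lambda$. So $\beta$ is continuous for $\Re\lambda\ge0$ and holomorphic for $\Re\lambda>0$, with $\Re\beta>0$ and $\beta(\bar\lambda)=\overline{\beta(\lambda)}$.

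%----------------------------------------------------------------
\section{The power law: a long run versus a short one}
\label{proof:sec}
%----------------------------------------------------------------

Let $f=(1-s)^\alpha$ and $\lambda\ne0$, and put $z=\lambda/|\lambda|$. We measure time by the oscillator phase still to be accumulated,
\[
\theta=|\lambda|\int_s^1\sqrt{f(s')}\,ds'=\Theta\,(1-s)^{1+\alpha/2}\;,\qquad \Theta=\frac{2|\lambda|}{\alpha+2}\;.
\]
This clock counts down from $\Theta$ to $0$, and $\sqrt f=(\theta/\Theta)^\Omega$. The instantaneous ground state has $b=1/\sqrt f$. For $\theta>0$ we describe the departure from it by a variable $w$, defined through
\begin{equation}\label{w_def:eqn}
b=\Big(\frac{\Theta}{\theta}\Big)^{\Omega}\,r\;,\qquad r=\frac{1-w}{1+w}\;.
\end{equation}
The condition $\Re b>0$ means $|w|<1$. Equation~(\ref{Ric:eqn}) becomes $dr/d\theta=z(r^2-1)+\Omega r/\theta$, or equivalently
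\begin{equation}\label{w:eqn}
\frac{dw}{d\theta}=2zw-\frac{\Omega}{2\theta}\,(1-w^2)\;.
\end{equation}
The annealing time has disappeared from the equation. It enters only through the starting condition $w(\Theta)=0$.

\subsection{Staying close to the ground state}

Variation of constants in Eq.~(\ref{w:eqn}) gives
\[
w(\theta)=\frac\Omega2\int_\theta^\Theta e^{-2z(y-\theta)}\,\big[1-w(y)^2\big]\,\frac{dy}{y}\;.
\]
The exponential has modulus at most $1$, and $|z|=1$. An integration by parts therefore yields
\[
\Big|\int_\theta^\Theta e^{-2z(y-\theta)}\,\frac{dy}{y}\Big|
\le\frac12\Big(\frac1\theta+\frac1\Theta+\int_\theta^\Theta\frac{dy}{y^2}\Big)=\frac1\theta\;.
\]
Let $M=\sup_{0<\theta\le\Theta}\theta|w(\theta)|$, which is finite since $|w|<1$. As $|w(y)|^2\le|w(y)|\le M/y$, the integral containing $w^2$ is at most $M/\theta$ in modulus. Thus $M\le\frac\Omega2(1+M)$, so $M\le\Omega/(2-\Omega)\le\Omega$. Every run, however long, therefore satisfies
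\begin{equation}\label{adi:eqn}
|w(\theta)|\le\Omega/\theta\;.
\end{equation}

\subsection{Comparing the two runs}

Suppose $|\lambda|>\alpha/2$, and let $w_L$ belong to the longer run $L\lambda$, with $L\ge1$. This run has the same $z$ and starts at $\theta=L\Theta$. Restrict $w_L$ to $\theta\le\Theta$ and insert it in Eq.~(\ref{w_def:eqn}), written for the {\em short} run. Since Eq.~(\ref{w:eqn}) is common to both runs, we obtain a solution $b$ of Eq.~(\ref{Ric:eqn}) with parameter $\lambda$. The prefactor in Eq.~(\ref{w_def:eqn}) is now $\Theta^\Omega$ instead of $(L\Theta)^\Omega$, so the end values are
\begin{equation}\label{tail:eqn}
b(0)=\frac{1-u}{1+u}\;,\qquad b(1)=L^{-\Omega}\beta(L\lambda)\;,
\end{equation}
where $u=w_L(\Theta)$. By Eq.~(\ref{adi:eqn}), $|u|\le\Omega/\Theta=\alpha/(2|\lambda|)$.

How much can a small $u$ change the final value? Regard $u$ for a moment as a free parameter, and start Eq.~(\ref{lin:eqn}) from $(p,q)=(1-u,1+u)$. Then $p(1)$ and $q(1)$ are polynomials of degree at most one in $u$. By Eq.~(\ref{pos:eqn}), neither has a zero in $|u|<1$. They are thus constant multiples of $1+au$ and $1+cu$, with $|a|,|c|\le1$, and their ratio at $u=0$ is $\beta(\lambda)$. Returning to $u=w_L(\Theta)$, we find
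\[
L^{-\Omega}\beta(L\lambda)\,(1+cu)=\beta(\lambda)\,(1+au)\;.
\]
Each of the four complex factors has positive real part, so principal logarithms add on both sides. Put $G(\lambda)=\ln\beta(\lambda)-\Omega\ln\lambda$. Using $|\ln(1+v)|\le|v|/(1-|v|)$ for $|v|<1$, we arrive at
\begin{equation}\label{key:eqn}
|G(L\lambda)-G(\lambda)|\le\frac{2|u|}{1-|u|}\le\frac{2\alpha}{2|\lambda|-\alpha}
\qquad\mbox{for all } L\ge1\;.
\end{equation}

\subsection{Real versus imaginary time}

By Eq.~(\ref{key:eqn}) and Cauchy's criterion, $G(L\lambda)$ converges as $L\to\infty$, uniformly on compact subsets of $\{\Re\lambda\ge0,\ \lambda\ne0\}$. The limit is continuous on this set and holomorphic in its interior. By construction it is constant along each ray from the origin, so its derivative vanishes and it is a constant. This constant is real, because $G$ is real on the positive axis, and we call it $\ln C$. Letting $L\to\infty$ in Eq.~(\ref{key:eqn}) gives
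\begin{equation}\label{main:eqn}
\beta(\lambda)=C\lambda^{\Omega}e^{\eta}\;,\qquad |\eta|\le\frac{2\alpha}{2|\lambda|-\alpha}
\qquad(\Re\lambda\ge0,\ |\lambda|>\alpha/2)\;.
\end{equation}
Now use Eq.~(\ref{eps:eqn}). The choice $\lambda=\omega\tau$ gives Eq.~(\ref{IT:eqn}). The choice $\lambda=i\omega\tau$ gives Eq.~(\ref{RT:eqn}), since $\Re(i^\Omega)=\cos(\pi\Omega/2)$, a number strictly between $0$ and $1$. This proves both power laws and their ordering at large $\tau$.

%----------------------------------------------------------------
\section{Role of the schedule}
\label{schedule:sec}
%----------------------------------------------------------------

It remains to prove (i) and the last sentence of (iii). Let $f$ be any schedule. For real $\lambda>0$ the run is real and $\dot b\le\lambda$, so $\beta(\lambda)\le1+\lambda$. This is the IT bound in Eq.~(\ref{bound:eqn}), obtained exactly as in Ref.~\onlinecite{SST}.

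The RT bound follows by a standard argument for positive harmonic functions. The function $\zeta\mapsto\Re\beta\big((1-\zeta)/(1+\zeta)\big)$ is positive and harmonic in the unit disc, and continuous up to the boundary except possibly at $\zeta=-1$. Its mean on each circle $|\zeta|=\rho<1$ is $\beta(1)\le2$. Let $\rho\to1$, apply Fatou's lemma, and parametrize the boundary by $y=\tan(\frac12\arg\zeta)$. Since $\Re\beta(iy)$ is even in $y$, we get
\[
\frac2\pi\int_0^\infty\frac{\Re\beta(iy)}{1+y^2}\,dy\le2\;,
\]
which is the second bound in Eq.~(\ref{bound:eqn}). If $\epsilon^{RT}_{res}$ were $O(1/\tau)$, the integral would diverge. This proves (i).

In RT it matters that $f$ is not tuned to $\tau$. For $\omega\tau>\pi/2$, the plateau $f=(\pi/2\omega\tau)^2$ on $0<s<1$ makes Eq.~(\ref{lin:eqn}) perform a quarter of an oscillation, and gives $\epsilon^{RT}_{res}=\epsilon_0(\pi/2\omega\tau)^2$.

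Finally, take $f=(1-s)^\alpha$ and let $\alpha\to\infty$ at fixed $\lambda$, so that $\int_0^1f\,ds\to0$. With $p(0)=q(0)=1$, Eq.~(\ref{lin:eqn}) gives $|p|,|q|\le e^{|\lambda|}$. Hence $q\to1$ uniformly, $p(1)\to1+\lambda$, and $\beta(\lambda)\to1+\lambda$. The real part of this limit is $1+\omega\tau$ in IT and $1$ in RT, which completes (iii).

%----------------------------------------------------------------
\section{Summary and conclusions}
\label{summary:sec}
%----------------------------------------------------------------

For a parabolic well and the schedule $(1-t/\tau)^\alpha$, we have obtained the annealing law from one comparison between runs of different lengths, Eq.~(\ref{key:eqn}). The exponent $\Omega=\alpha/(\alpha+2)$ is the power with which the oscillator frequency vanishes as a function of the remaining phase. Real and imaginary time share it because they sample one analytic function, $\beta(\lambda)\sim C\lambda^\Omega$, along two perpendicular rays. The right angle between the rays produces the factor $\cos(\pi\Omega/2)$, which accounts for the advantage of IT at large $\tau$ and tends to zero for abrupt schedules. The proof uses the Gaussian form of the state, and makes no claim about the potentials with barriers that Ref.~\onlinecite{SST} studies numerically or by approximations.

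\appendix

%----------------------------------------------------------------
\section{The value of the prefactor}
\label{C:sec}
%----------------------------------------------------------------

By Eq.~(\ref{main:eqn}) it suffices to take $\lambda$ real and positive. Note that $\Omega=1-2\nu$ and $\Theta=2\nu\lambda$. For $0<\mu<1$ and $\theta\ge0$ define the continuous function
\[
g_\mu(\theta)=\int_0^\infty v^{\mu-1}e^{-v-\theta^2/(4v)}\,dv\;,\qquad g_\mu(0)=\mathbf\Gamma(\mu)\;.
\]
This is the classical integral behind Macdonald's function \cite{Watson}, but we need only two immediate properties. First, $g_\mu(\theta)=O(e^{-\theta/2})$, because $v+\theta^2/(4v)\ge v/2+\theta/2$. Second, differentiating and then substituting $v\to\theta^2/(4v)$ gives
\[
g_\mu'(\theta)=-(\theta/2)^{2\mu-1}g_{1-\mu}(\theta)\qquad(\theta>0)\;.
\]
Since $\dot\theta=-\lambda(\theta/\Theta)^\Omega$, the pair $P=(\Theta/2)^\Omega g_\nu(\theta)$, $Q=g_{1-\nu}(\theta)$ solves Eq.~(\ref{lin:eqn}). Let $(p,q)$ be the solution starting from $(1,1)$. Then $pQ-qP$ is constant, and its values at $s=1$ and $s=0$ give
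\[
q(1)\,\big[\mathbf\Gamma(1-\nu)\,\beta(\lambda)-\mathbf\Gamma(\nu)\,(\nu\lambda)^\Omega\big]
=g_{1-\nu}(\Theta)-(\Theta/2)^\Omega g_\nu(\Theta)\;.
\]
The right side tends to $0$ as $\lambda\to\infty$. Also $q(1)\ge1$, since $\dot q=\lambda fp\ge0$. The bracket therefore tends to $0$, which proves Eq.~(\ref{C:eqn}). For $\alpha=1$ we recover the numerical factor $\mathbf\Gamma(1/3)/[3^{1/3}\mathbf\Gamma(2/3)]$ of Ref.~\onlinecite{SST}.

%----------------------------------------------------------------
\section{Real versus imaginary time at finite $\tau$}
\label{finite:sec}
%----------------------------------------------------------------

Morita and Nishimori \cite{MN} observed that, in a two-level system, oscillations can bring the RT error below the IT one. The same happens here. Fix $\lambda$ and let $\alpha\to0$, so that $f=1+\alpha\ln(1-s)+O(\alpha^2)$ in $L^1[0,1]$. The iteration series for Eq.~(\ref{lin:eqn}) is analytic in $f\in L^1$. Hence $b=1+\alpha b_1+O(\alpha^2)$, where $\dot b_1=-\lambda[2b_1+\ln(1-s)]$ and $b_1(0)=0$. It follows that
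\[
b_1(1)=-\lambda\int_0^1e^{-2\lambda y}\ln y\,dy=\frac12\int_0^1\frac{1-e^{-2\lambda y}}{y}\,dy\;,
\]
and therefore
\[
\epsilon^{RT}_{res}-\epsilon^{IT}_{res}=\frac{\alpha\epsilon_0}{2}\,I(2\omega\tau)+O(\alpha^2)\;,\qquad
I(X)=\int_0^X\frac{\cos v-e^{-v}}{v}\,dv\;.
\]
Cauchy's theorem for $(1-e^{-v})/v$ on a large quarter disc gives the classical value $I(\infty)=0$. Integrating the tail by parts, we find $I(X)=(\sin X)/X+O(X^{-2})$. Fix $2\omega\tau=2\pi n-\pi/2$ with $n$ a large integer. Then $I(2\omega\tau)<0$, and $\epsilon^{RT}_{res}(\tau)<\epsilon^{IT}_{res}(\tau)$ for all sufficiently small $\alpha>0$.

%----------------------------------------------------------------
\section{The classical counterpart}
\label{CA:sec}
%----------------------------------------------------------------

For completeness we rewrite the classical quadrature of Ref.~\onlinecite{SST} with a countdown clock. In the Fokker-Planck dynamics with temperature $T$ and diffusion constant $D$, the density $\varrho$ obeys $\partial_t\varrho=D\,\partial_x(\partial_x\varrho+kx\varrho/k_BT)$. Integration by parts gives $d\epsilon/dt=kD(1-2\epsilon/k_BT)$ for the mean potential energy, which starts from its equilibrium value $k_BT_0/2$.

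Take $T=T_0(1-t/\tau)^{\alpha_T}$ with $\alpha_T>0$, and $D=D_0(T/T_0)^{\alpha_D}$. Assume $m=\alpha_T(\alpha_D-1)+1>0$, and put $\Omega_{CA}=\alpha_T/m$. The clock $v=\int_t^\tau(2kD/k_BT)\,dt'$ starts at $A=2kD_0\tau/(mk_BT_0)$. In terms of it, $T=T_0(v/A)^{\Omega_{CA}}$ and $d\epsilon/dv=\epsilon-k_BT/2$. Therefore
\[
\epsilon_{res}=\frac{k_BT_0}{2}\Big[e^{-A}+A^{-\Omega_{CA}}\int_0^Av^{\Omega_{CA}}e^{-v}\,dv\Big]
\sim{\rm const}\times\tau^{-\Omega_{CA}}\;.
\]
Unlike the quantum exponent, $\Omega_{CA}$ can be arbitrarily large.

\begin{thebibliography}{99}
\bibitem{Kirk} S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi, Science {\bf 220}, 671 (1983).
\bibitem{Finnila} A. B. Finnila, M. A. Gomez, C. Sebenik, C. Stenson, and J. D. Doll, Chem. Phys. Lett. {\bf 219}, 343 (1994).
\bibitem{KN} T. Kadowaki and H. Nishimori, Phys. Rev. E {\bf 58}, 5355 (1998).
\bibitem{SST} L. Stella, G. E. Santoro, and E. Tosatti, {\em Optimization by quantum annealing: Lessons from simple cases}, arXiv:cond-mat/0502129.
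\bibitem{IP} E. M. Inack and S. Pilati, {\em Simulated quantum annealing of double-well and multi-well potentials}, arXiv:1510.04650.
\bibitem{Defenu} N. Defenu, {\em Quantum adiabatic cycles and their breakdown}, arXiv:2011.14846.
\bibitem{DD} V. V. Dodonov and A. V. Dodonov, {\em Adiabatic amplification of the harmonic oscillator energy when the frequency passes through zero}, arXiv:2303.08299.
\bibitem{CEGS} A. Chandran, A. Erez, S. S. Gubser, and S. L. Sondhi, {\em The Kibble-Zurek problem: Universality and the scaling limit}, arXiv:1202.5277.
\bibitem{DPS} C. De Grandi, A. Polkovnikov, and A. W. Sandvik, arXiv:1106.4078 and arXiv:1301.2329.
\bibitem{Kasahara} Y. Kasahara, Japan. J. Math. (N.S.) {\bf 1}, 67 (1975).
\bibitem{EKT} J. Eckhardt, A. Kostenko, and G. Teschl, {\em Spectral asymptotics for canonical systems}, arXiv:1412.0277.
\bibitem{Kato} T. Kato, J. Phys. Soc. Jpn. {\bf 5}, 435 (1950).
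\bibitem{Weyl} H. Weyl, Math. Ann. {\bf 68}, 220 (1910).
\bibitem{Bougerol} P. Bougerol, SIAM J. Control Optim. {\bf 31}, 942 (1993).
\bibitem{Watson} G. N. Watson, {\em A Treatise on the Theory of Bessel Functions}, 2nd ed. (Cambridge University Press, 1944), Sec.~6.22.
\bibitem{MN} S. Morita and H. Nishimori, {\em Mathematical foundation of quantum annealing}, arXiv:0806.1859, Sec.~4.4.
\end{thebibliography}

\end{document}
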